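\documentclass[letterpaper,11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\bb}{\bar{\beta}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Storage-Retrieval Tradeoff in $(2,2)$ PIR Systems\\ with Linear Storage and Arbitrary Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private information retrieval (PIR) with two messages and two databases, non-linear codes can use less storage than linear codes at the same retrieval rate. The known examples are non-linear both in what is stored and in how it is retrieved. We ask whether any gain remains when the storage must be linear, while the retrieval may be non-linear, use many rounds, and have a vanishing probability of error. We show that none does, and determine the whole tradeoff region under linear storage. In terms of the normalized storage and retrieval rates per database, it has the infinitely many corner points $(1+\frac{1}{2m},1-\frac{1}{2m+2})$, $m\geq1$. They are achieved by single-round zero-error linear codes that store differences along an odd cycle. For storage rates in $(1,5/4]$, these codes strictly improve on the explicit non-linear inner bound of Tian, Sun, and Chen. We also show that a single-round zero-error linear code needs $m+1$ distinct queries per database to reach the $m$-th corner point, which is the number our construction uses.
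\end{abstract}

\section{Introduction}

A private information retrieval (PIR) system \cite{chor} lets a user obtain one of $K$ messages from $N$ databases without telling any single database which one. When the messages are long and every database holds all of them, the minimum download was found by Sun and Jafar \cite{SJcapacity}.

Replication is expensive, and coded storage was brought into PIR in \cite{shah,fazeli,chan}. The minimum download is known when each message is separately encoded with a maximum distance separable (MDS) code \cite{BU}, and when the storage is uncoded \cite{attia}. Encoding the messages jointly can do better \cite{SunTian,guo,xu}, and general outer bounds are given in \cite{tian,guo}. These bounds leave a gap even for $N=K=2$, the $(2,2)$ system studied here.

Two earlier works are closest to ours. Sun and Jafar \cite{SJmulti} proved that at the minimum retrieval rate, a single-round, zero-error, linear $(2,2)$ code must store $1.5$ messages per database. They went below this value with a code that is multiround, $\epsilon$-error, and non-linear, and asked whether all three features are needed. Tian, Sun, and Chen \cite{TSC} showed that non-linearity alone suffices. They also gave an inner bound based on multiple description coding, and an outer bound for linear codes based on Ingleton's inequality.

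A PIR code has a storage component and a retrieval component, and in both of these works the two are non-linear together. This leaves open where the gain comes from. The distinction matters in design: linear storage is easy to update and is what storage systems normally use, whereas a retrieval protocol can be replaced without re-encoding any data. We therefore ask the following question. \emph{If the stored contents are linear functions of the messages, can non-linear answers, interaction, or a small probability of error improve the storage-retrieval tradeoff?} The proofs of the linear outer bounds in \cite{SJmulti,TSC} do not apply, since they use Ingleton's inequality on the answers.

In this work, we show that for the $(2,2)$ system the answer is no, at every storage rate. We do so by determining the tradeoff region under linear storage (Theorem \ref{thm:main}), which to our knowledge had not been determined in the literature even for fully linear codes. The region is not a polygon. Its corner points are achieved by a family of \emph{cycle codes}, which at low storage rates outperform the explicit non-linear inner bound of \cite{TSC} (Corollary \ref{cor:compare}). The $m$-th cycle code uses $m+1$ queries per database, and no single-round zero-error linear code with the same rates can use fewer (Theorem \ref{thm:queries}). In particular, linear codes with the two-query structure used in \cite{TSC} cannot improve on space-sharing.

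The converse borrows three classical ideas. The first is to adjoin the common information of two subspaces, as in the proof of Ingleton's inequality in \cite{hammer}; we apply it to the stored contents only. The second is the rectangle property of interactive protocols \cite{KN}. The third is the dimension count behind Kronecker's minimal indices of a matrix pencil \cite[Ch.~XII]{gantmacher}. It is relevant because two messages and two stored contents form a four-subspace system \cite{GP}; such systems were recently connected to a different capacity problem in \cite{SunFour}. Non-polyhedral regions are known for entropy vectors \cite{matus}, for specially constructed networks \cite{ChanGrant}, and for rank vectors \cite{SunRank}, where odd cycles also supply the examples. Our proofs are self-contained.

\section{Preliminaries}

We use the rates defined in \cite{TSC}, together with the multiround retrieval model of \cite{SJmulti}. Logarithms are to base two.

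\subsection{Problem Definition}

The messages $W=(W_1,W_2)$ are uniform on $\mathbb{F}_2^L\times\mathbb{F}_2^L$. Database-$n$ stores $S_n=\phi_n(W)\in\mathbb{F}_2^{\alpha_n}$, $n=1,2$. The code has \emph{linear storage} if $\phi_1$ and $\phi_2$ are linear maps. They may mix the two messages in any way.

The user has a private random key $F$, independent of $W$, and retrieves $W_k$ in an arbitrary finite number of rounds. In round $\gamma$, it sends queries $Q_1(\gamma),Q_2(\gamma)$ from finite alphabets, which are functions of $k$, $F$, and all earlier answers. Database-$n$ returns a binary string $A_n(\gamma)$, which is an arbitrary function of $S_n$ and the queries it has received so far. The length of the string is determined by those queries. Let $T_n$ be the list of all queries and answers at database-$n$, and let $T=(T_1,T_2)$. The user forms an estimate $\hat W_k$ from $(k,F,T)$, and $P_e$ is the average over $k=1,2$ of $\Pr(\hat W_k\neq W_k)$. Privacy requires that
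\begin{align}
\text{for $n=1,2$, the distribution of $(T_n,S_n)$ is the same for $k=1$ and $k=2$.}\label{eqn:privacy}
\end{align}
Randomness known to all parties is covered, since it can be placed in the first queries. Let $\beta_n$ be the expected number of bits returned by database-$n$, which does not depend on $k$ by (\ref{eqn:privacy}).

We reserve the term \emph{linear code} for a code with linear storage, a single round, and $P_e=0$, in which the answer to each query is a linear function of the stored content.

\begin{defn}
A pair $(\ba,\bb)$ is achievable by a class of codes if, for every $\epsilon>0$ and all large $L$, the class contains a code with
\[
\alpha_1+\alpha_2\leq 2L(\ba+\epsilon),\qquad \beta_1+\beta_2\leq 2L(\bb+\epsilon),\qquad P_e\leq\epsilon .
\]
The set of achievable pairs is denoted by $\cR_{lin}$ for linear codes, and by $\cR_{ls}$ for all codes with linear storage.
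\end{defn}

Clearly $\cR_{lin}\subseteq\cR_{ls}$. The region $\cR_{lin}$ is convex by space-sharing, that is, by using different codes with independent keys on different parts of the messages.

\subsection{Some Relevant Known Results}

Storing one message at each database and retrieving everything achieves $(\ba,\bb)=(1,1)$. Every code has $\bb\geq3/4$, and $(3/2,3/4)\in\cR_{lin}$ \cite{SJmulti}. Space-sharing between these two points gives the line $\ba+2\bb=3$. Single-round codes satisfy $\ba+\bb\geq2$ and $3\ba+8\bb\geq10$ \cite{tian}, and linear codes satisfy \cite{TSC}
\begin{align}
\ba+6\bb\geq6.\label{eqn:oldlinear}
\end{align}

With non-linear storage, the multiround code of \cite{SJmulti} has $\ba=\frac34+\frac38\log3\approx1.344$ at $\bb=3/4$. For a single round and zero error, Corollary 2 of \cite{TSC} gives the achievable pairs
\begin{align}
\begin{split}
\ba(p)&=\tfrac94-h(\tfrac14)-\tfrac p4+\tfrac14h(p)+\tfrac12h(\tfrac p2)-\tfrac34h(\tfrac{2p}3),\\
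\bb(p)&=\tfrac34+\tfrac14h(\tfrac p2)-\tfrac18h(p),\qquad\qquad p\in[0,1],
\end{split}\label{eqn:curve}
\end{align}
which we have rewritten in terms of the binary entropy function $h$. This curve runs from approximately $(1.4387,0.75)$ at $p=0$ to $(1,1)$ at $p=1$. Its convex hull is the best explicit single-round inner bound that we have found in the literature.

\subsection{Linear Forms and the Common Part}
\label{sec:forms}

Let $\cW_k$ be the space of linear forms in $W_k$, so that $\cW=\cW_1\oplus\cW_2$ is the space of linear forms in $W$. The \emph{value} of a subspace of $\cW$ is the random vector obtained by evaluating all its members at $W$. Its entropy is the dimension of the subspace. Under linear storage, $S_n$ is equivalent to the value of a subspace $\cS_n$ with $\dim\cS_n\leq\alpha_n$.

If $P_e<1/4$, then $\cS_1+\cS_2=\cW$. Otherwise some nonzero $w=(w_1,w_2)$ is mapped to zero by both $\phi_1$ and $\phi_2$. Choose $k$ with $w_k\neq0$. Given $(S_1,S_2)$, the message $W_k$ is then uniform on at least two values, so its error probability is at least $1/2$.

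We assume $\cS_1+\cS_2=\cW$ from now on. Let $\cC=\cS_1\cap\cS_2$, let $C$ be its value, and let $c=\dim\cC$. Then
\begin{align}
0\leq c=\dim\cS_1+\dim\cS_2-2L\leq\alpha_1+\alpha_2-2L.\label{eqn:c}
\end{align}
Each database can compute $C$, and $I(S_1;S_2|C)=\dim\cS_1+\dim\cS_2-2L-c=0$.

\section{A Special Case: A Code with Three Queries}

We begin with the smallest cycle code that improves on space-sharing. Let $L=2$, $W_1=(a_0,a_1)$, and $W_2=(b_1,b_2)$, and store
\[
S_1=(a_0,\ a_1+b_1,\ b_2),\qquad S_2=(a_0+b_1,\ a_1+b_2).
\]
The user picks a row of Table \ref{tab:code} uniformly at random. In each row the desired message can be decoded. The last two columns contain the same three entries, so the code is private.

\begin{table}[h]
\centering
\caption{The answers in a linear code with $(\ba,\bb)=(5/4,5/6)$.\label{tab:code}}
\vspace{0.1cm}
\begin{tabular}{|c|c|c|}\hline
database-1 & database-2, $W_1$ desired & database-2, $W_2$ desired\\\hline
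$a_1+b_1,\ b_2$ & $a_0+b_1,\ a_1+b_2$ & $a_1+b_2$\\
$a_0,\ b_2$ & $a_1+b_2$ & $a_0+b_1$\\
$a_0,\ a_1+b_1$ & $a_0+b_1$ & $a_0+b_1,\ a_1+b_2$\\\hline
\end{tabular}
\end{table}

The code stores $5$ bits and retrieves $10/3$ bits on average, so $(\ba,\bb)=(5/4,5/6)$. Space-sharing gives only $\bb=7/8$ at this storage rate.

The five stored bits are the differences of consecutive terms in the closed sequence $0,a_0,b_1,a_1,b_2,0$, dealt alternately to the two databases. The next section uses longer sequences of this kind for the inner bound. For the outer bound, it shows that such sequences generate the common part of \emph{every} linear storage code.

\section{Main Result}

Define $Z_\infty=(1,1)$ and
\[
Z_m=\left(1+\frac1{2m},\ 1-\frac1{2m+2}\right),\qquad m=1,2,\ldots.
\]

\begin{thm}
\label{thm:main}
In the $(2,2)$ PIR system, $\cR_{ls}=\cR_{lin}$. This region consists of the pairs with $\ba\geq1$ and
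\begin{align}
m\ba+(m+2)\bb\geq 2m+2-\frac1{2m+2},\qquad m=0,1,2,\ldots.\label{eqn:main}
\end{align}
Its extreme points are $Z_1,Z_2,\ldots$ and $Z_\infty$.
\end{thm}

All the extreme points lie on the hyperbola $(2\ba-1)(2\bb-1)=1$. The cases $m=0$ and $m=1$ of (\ref{eqn:main}) read $\bb\geq3/4$ and $\ba+3\bb\geq15/4$. Together they imply (\ref{eqn:oldlinear}), now for arbitrary retrieval, and they give the following.

\begin{corollary}
With linear storage, $\bb=3/4$ requires $\ba\geq3/2$, even when the retrieval is non-linear, multiround, and $\epsilon$-error.
\end{corollary}

Thus the savings found in \cite{SJmulti,TSC} cannot be obtained without non-linear storage.

\subsection{A General Inner Bound}
\label{sec:inner}

\begin{lemma}
\label{lem:code}
For each $m\geq1$, there is a linear code with $L=m$ and $m+1$ queries per database whose normalized rates are $Z_m$.
\end{lemma}

\begin{proof}
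\textit{Storage code:} Write $W_1=(a_0,\ldots,a_{m-1})$ and $W_2=(b_1,\ldots,b_m)$, and set $b_0=a_m=0$. Database-1 stores $u_i=a_i-b_i$ for $0\leq i\leq m$. Database-2 stores $v_i=b_{i+1}-a_i$ for $0\leq i\leq m-1$. These are the differences along the edges of the cycle
\[
0\xrightarrow{\ u_0\ }a_0\xrightarrow{\ v_0\ }b_1\xrightarrow{\ u_1\ }a_1\xrightarrow{\ v_1\ }\cdots\xrightarrow{\ v_{m-1}\ }b_m\xrightarrow{\ u_m\ }0 .
\]

\noindent\textit{Retrieval code:} On query $j\in\{0,\ldots,m\}$, a database returns all its symbols whose index is not $j$. In particular, database-2 returns everything when $j=m$. Let $J$ be uniform on $\{0,\ldots,m\}$. The user sends the queries $(J,\,J-1\bmod(m+1))$ to retrieve $W_1$, and $(J,J)$ to retrieve $W_2$. Each query is uniform in both cases, so the code is private.

\noindent\textit{Correctness:} When $W_1$ is desired, the omitted edges are the two edges at $b_J$ if $J\geq1$, and $u_0$ alone if $J=0$. When $W_2$ is desired, they are the two edges at $a_J$ if $J<m$, and $u_m$ alone if $J=m$. Every desired symbol therefore remains joined to the vertex $0$ by a path of retrieved differences, and can be computed.

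\noindent\textit{Rates:} We have $\alpha_1+\alpha_2=2m+1$ and $\beta_1+\beta_2=2m-1+\frac1{m+1}$. Dividing by $2m$ gives $Z_m$.
\end{proof}

\subsection{Outer Bounds}
\label{sec:outer}

We attach a sequence of numbers to each linear storage code, and bound the download of every retrieval protocol in terms of this sequence.

\begin{defn}
A closed chain of order $d\geq0$ is a tuple of linear forms $(a_0,b_1,a_1,\ldots,b_d,a_d)$, with $a_i\in\cW_1$ and $b_i\in\cW_2$, such that, setting $b_0=b_{d+1}=0$,
\begin{align}
u_i\triangleq a_i-b_i\in\cS_1,\qquad v_i\triangleq b_{i+1}-a_i\in\cS_2,\qquad i=0,\ldots,d.\label{eqn:chain}
\end{align}
Its checksum is the form $\sum_iu_i=-\sum_iv_i$, which belongs to $\cC$.
\end{defn}

The forms in a chain may be zero or linearly dependent. The closed chains of order $d$ form a vector space $\cK_d$, and their checksums form a subspace $\cC_d\subseteq\cC$. Let $c_d=c-\dim\cC_d$.

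\begin{lemma}
\label{lem:count}
We have $0\leq c_d\leq c$ for all $d$, and $\sum_{d\geq0}c_d\leq L$. In particular, $\cC_{d^*}=\cC$ for some $d^*$.
\end{lemma}

\begin{proof}
A chain of order $d$ is chosen from a space of dimension $(2d+1)L$. By (\ref{eqn:c}), the codimensions of $\cS_1$ and $\cS_2$ add up to $2L-c$. Counting the constraints in (\ref{eqn:chain}) gives
\begin{align}
\dim\cK_d\geq(2d+1)L-(d+1)(2L-c)=(d+1)c-L.\label{eqn:Klower}
\end{align}

Now take a chain of order $d$ whose checksum is zero. Then $\sum_ia_i=\sum_ib_i$, and both sums vanish because $\cW_1\cap\cW_2=\{0\}$. If $d=0$, the chain is zero. If $d\geq1$, the partial sums $a'_i=\sum_{j\leq i}a_j$ and $b'_i=\sum_{j\leq i}b_j$ satisfy $b'_0=b'_d=a'_d=0$ and
\[
a'_i-b'_i=\sum_{j\leq i}u_j\in\cS_1,\qquad b'_{i+1}-a'_i=\sum_{j\leq i}v_j\in\cS_2 .
\]
They thus form a closed chain of order $d-1$, from which the original chain can be recovered. Hence $\dim\cK_d\leq\dim\cC_d+\dim\cK_{d-1}$, where $\cK_{-1}=\{0\}$. By induction, $\dim\cK_d\leq\sum_{j=0}^d(c-c_j)$. Comparing with (\ref{eqn:Klower}) gives $\sum_{j=0}^dc_j\leq L$ for every $d$. Since a nonzero $c_j$ is at least one, some $c_j$ is zero.
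\end{proof}

We write $H_k$ and $I_k$ for information measures when $W_k$ is being retrieved. By (\ref{eqn:privacy}), a quantity involving only functions of $(T_n,S_n)$, for a single $n$, does not depend on $k$, and we then drop the subscript. This is the only way privacy is used in this subsection. Let
\[
\delta=\max_{k=1,2}H_k(W_k|T).
\]

\begin{thm}
\label{thm:outer}
Every $(2,2)$ code with linear storage and $P_e<1/4$ satisfies
\begin{align}
\beta_1+\beta_2\geq2L-\sum_{d\geq0}\frac{c_d}{(d+1)(d+2)}-10\delta.\label{eqn:outer}
\end{align}
Here $\delta\leq1+2P_eL$, and $\delta=0$ if $P_e=0$.
\end{thm}

We first record what interaction preserves. Let $E=(E_1,E_2)$ be an initial segment of $(T_1,T_2)$, ending just after the queries or just after the answers of some round. We have $E=e$ exactly when each of the three parties, on receiving what $e$ prescribes, sends what $e$ prescribes. For fixed $k$, this event is the intersection of a condition on $F$, a condition on $S_1$ that depends only on $e_1$, and a condition on $S_2$ that depends only on $e_2$. Since $F$ is independent of $W$ and $I(S_1;S_2|C)=0$, we obtain two facts.
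\begin{itemize}
\item[(R1)] Given $E$, the key $F$ is independent of $W$.
\item[(R2)] Let $U$ be a function of $S_1$ and $V$ a function of $S_2$. Given $(C,E,U,V)$, the contents $S_1$ and $S_2$ are independent. The conditional distribution of $S_1$ depends only on $(C,E_1,U)$, and that of $S_2$ only on $(C,E_2,V)$.
\end{itemize}
By (R1), $H_k(W_k|T)=H_k(W_k|T,F)$, so the statements about $\delta$ in Theorem \ref{thm:outer} follow from Fano's inequality.

\begin{lemma}
\label{lem:recover}
For $n=1,2$, we have $H(S_n|T_n,C)\leq2\delta$.
\end{lemma}

\begin{proof}
By symmetry take $n=1$. For each form $\omega\in\cW$, fix a decomposition $\omega=\omega'+\omega''$ with $\omega'\in\cS_1$ and $\omega''\in\cS_2$. Let $G_k$ list the values of $\omega'$ for all $\omega\in\cW_k$. Then $G_k$ is a function of $S_1$, and also a function of $(W_k,S_2)$. By (R2) with constant $U$ and $V$,
\[
H(G_k|T_1,C)=H_k(G_k|T,C,S_2)\leq H_k(W_k|T)\leq\delta,\qquad k=1,2.
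\]
Any $\sigma\in\cS_1$ can be written as $\omega_1+\omega_2$ with $\omega_k\in\cW_k$, and then $\sigma-\omega_1'-\omega_2'=\omega_1''+\omega_2''$ lies in $\cS_1\cap\cS_2=\cC$. Thus $S_1$ is a function of $(G_1,G_2,C)$, and the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:super}
Let $U$ be a function of $S_1$, let $V$ be a function of $S_2$, and let $B$ be both a function of $U$ and a function of $V$. Then for $k=1,2$,
\[
H(C|T_1,U)+H(C|T_2,V)-H_k(C|T,U,V)\leq H(C|B).
\]
\end{lemma}

\begin{proof}
Let $E(\gamma)$ be the segment ending just after the queries of round $\gamma$. By (R1), these queries are independent of $W$ given the earlier rounds, and $(C,U,V)$ is a function of $W$. The queries therefore contribute nothing in the chain rule, and
\begin{align*}
I_k(C;T|U,V)&=\sum_\gamma I_k\big(C;A_1(\gamma),A_2(\gamma)\,|\,E(\gamma),U,V\big)\\
&=\sum_\gamma\Big[H_k\big(A_1(\gamma),A_2(\gamma)|E(\gamma),U,V\big)-H\big(A_1(\gamma)|C,E_1(\gamma),U\big)-H\big(A_2(\gamma)|C,E_2(\gamma),V\big)\Big]\\
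&\leq\sum_\gamma\Big[I\big(C;A_1(\gamma)|E_1(\gamma),U\big)+I\big(C;A_2(\gamma)|E_2(\gamma),V\big)\Big]\\
&\leq I(C;T_1|U)+I(C;T_2|V),
\end{align*}
where the second equality is (R2). Moreover, $U$ and $V$ are independent given $(C,B)$, which gives
\[
I(C;U,V|B)\leq I(C;U|B)+I(C;V|B).
\]
The sum of the two inequalities is
\[
H(C|B)-H_k(C|T,U,V)\leq2H(C|B)-H(C|T_1,U)-H(C|T_2,V).\qedhere
\]
\end{proof}

To prove Theorem \ref{thm:outer}, we reveal the closed chains one position at a time, starting with the shortest chains, and follow the uncertainty left at each position. Knowing $W_2$ ties $u_i$ to $v_i$, while knowing $W_1$ ties $u_i$ to $v_{i-1}$. Privacy makes both relations hold for the same single-database entropies, and this costs one position in every $d+1$.

\begin{proof}[Proof of Theorem \ref{thm:outer}]
\textit{Step 1: The order of revelation.} Take $d^*$ from Lemma \ref{lem:count}. For $0\leq i\leq d\leq d^*$, let $u_{d,i}$ be the random vector listing the value at $W$ of the form $u_i$, for every chain in $\cK_d$. Define $v_{d,i}$ in the same way. These vectors are functions of $S_1$ and of $S_2$, respectively. Order the pairs $(d,i)$ lexicographically. Let $U_{d,i}$ consist of all the $u$-vectors strictly before position $(d,i)$, and $V_{d,i}$ of all the $v$-vectors strictly before it. Let $U^*$ and $V^*$ be the complete lists. Since $\cC_{d^*}=\cC$, the variable $C$ is a function of $V^*$.

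By (\ref{eqn:chain}), the vectors $u_{d,0}$, $v_{d,d}$, and $v_{d,i-1}+u_{d,i}$ for $i\geq1$ are functions of $W_1$, and $u_{d,i}+v_{d,i}$ is a function of $W_2$. Writing $\leftrightarrow$ when two variables determine each other, we obtain
\begin{align}
\text{given }W_1:&\quad u_{d,i}\leftrightarrow v_{d,i-1}\ \text{ and }\ U_{d,i}\leftrightarrow V_{d,i-1},\qquad1\leq i\leq d,\label{eqn:tie1}\\
\text{given }W_2:&\quad u_{d,i}\leftrightarrow v_{d,i}\ \text{ and }\ U_{d,i}\leftrightarrow V_{d,i},\qquad0\leq i\leq d.\label{eqn:tie2}
\end{align}

\noindent\textit{Step 2: An inequality for each order.} Define
\begin{align*}
x_{d,i}&=H(u_{d,i}|T_1,U_{d,i}),& f_{d,i}&=H_1(v_{d,i}|T,W_1,V_{d,i}),\\
y_{d,i}&=H(v_{d,i}|T_2,V_{d,i}),& g_{d,i}&=H_2(v_{d,i}|T,W_2,V_{d,i}).
\end{align*}
Note that $f_{d,d}=0$, and set $f_{d,-1}=0$. By privacy, $x_{d,i}$ and $y_{d,i}$ can be evaluated under either value of $k$. Conditioning reduces entropy, so taking $k=1$ with (\ref{eqn:tie1}), and $k=2$ with (\ref{eqn:tie2}), gives
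\[
x_{d,i}\geq f_{d,i-1},\qquad y_{d,i}\geq f_{d,i},\qquad \min(x_{d,i},y_{d,i})\geq g_{d,i}.
\]
It follows that
\begin{align}
x_{d,i}+y_{d,i}-g_{d,i}\geq\max(x_{d,i},y_{d,i})\geq\max(f_{d,i-1},f_{d,i}).\label{eqn:local}
\end{align}
Let $\tau_d=\sum_{i=0}^d(x_{d,i}+y_{d,i}-g_{d,i})$ and $f_d=\sum_{i=0}^df_{d,i}$. For $d\geq1$, let $i^*$ maximize $f_{d,i}$ over $0\leq i\leq d-1$, so that $f_{d,i^*}\geq f_d/d$. On the right of (\ref{eqn:local}), keep $f_{d,i}$ when $i\leq i^*$ and $f_{d,i-1}$ when $i>i^*$. Summing over $i$ gives $\tau_d\geq f_d+f_{d,i^*}$, and hence
\begin{align}
f_d\leq\frac d{d+1}\,\tau_d.\label{eqn:block}
\end{align}
This also holds for $d=0$, because $f_0=0$.

\vspace{0.1cm}
\noindent\textit{Step 3: A bound on the tails of $(\tau_d)$.} Fix $d<d^*$, and let $U=U_{d+1,0}$ and $V=V_{d+1,0}$. Let $B$ be the value of $\cC_d$. It is a function of $U$ and also of $V$, and $H(C|B)=c_d$. In the following sums, $(j,i)$ ranges over $d<j\leq d^*$ and $0\leq i\leq j$. The chain rule and Lemma \ref{lem:recover} give
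\begin{align*}
\sum x_{j,i}&=H(U^*|T_1,U)\leq H(S_1|T_1,U)\leq H(C|T_1,U)+2\delta,\\
\sum y_{j,i}&=H(V^*|T_2,V)\leq H(S_2|T_2,V)\leq H(C|T_2,V)+2\delta,\\
\sum g_{j,i}&=H_2(V^*|T,W_2,V)\geq H_2(C|T,W_2,U,V)\geq H_2(C|T,U,V)-\delta.
\end{align*}
Combining these with Lemma \ref{lem:super}, we obtain
\begin{align}
\sum_{j=d+1}^{d^*}\tau_j\leq c_d+5\delta.\label{eqn:tail}
\end{align}

\noindent\textit{Step 4: The download.} Given $F$, the possible concatenations of all the answers form a prefix-free set, and the concatenation determines $T$. Hence $I_1(W;T)\leq I_1(W;T|F)\leq H_1(T|F)\leq\beta_1+\beta_2$. Since $(S_1,S_2)$ determines $W$, Lemma \ref{lem:recover} gives
\begin{align}
2L-\beta_1-\beta_2\leq H_1(W|T)&\leq H_1(W_1|T)+H_1(C|T,W_1)+H_1(S_1,S_2|T,C)\notag\\
&\leq H_1(V^*|T,W_1)+5\delta=\sum_{j=0}^{d^*}f_j+5\delta.\label{eqn:download}
\end{align}
Put $\mu_d=\frac1{(d+1)(d+2)}$, so that $\sum_{d=0}^{j-1}\mu_d=\frac j{j+1}<1$. By (\ref{eqn:block}) and (\ref{eqn:tail}),
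\[
\sum_{j=0}^{d^*}f_j\leq\sum_{j=0}^{d^*}\tau_j\sum_{d=0}^{j-1}\mu_d=\sum_{d=0}^{d^*-1}\mu_d\sum_{j=d+1}^{d^*}\tau_j\leq\sum_{d\geq0}\mu_dc_d+5\delta.
\]
Substituting this into (\ref{eqn:download}) proves (\ref{eqn:outer}).
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider a code with linear storage and $P_e<1/4$, and fix $m\geq0$. The weights $\mu_d$ are decreasing, so Lemma \ref{lem:count} gives
\[
\sum_{d\geq0}\mu_dc_d\leq\mu_m\sum_{d\geq0}c_d+\sum_{d=0}^{m-1}(\mu_d-\mu_m)c\leq\frac L{(m+1)(m+2)}+\frac m{m+2}\,c.
\]
Together with (\ref{eqn:c}) and (\ref{eqn:outer}), this yields
\[
m(\alpha_1+\alpha_2)+(m+2)(\beta_1+\beta_2)\geq\left(4m+4-\frac1{m+1}\right)L-10(m+2)(1+2P_eL).
\]
Divide by $2L$, and let $L\to\infty$ and $P_e\to0$. Every pair in $\cR_{ls}$ thus satisfies (\ref{eqn:main}), and it satisfies $\ba\geq1$ by (\ref{eqn:c}).

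In the other direction, suppose that $\ba\geq1$ and that (\ref{eqn:main}) holds. For $m\geq1$, the $m$-th inequality is an equality at $Z_m$ and at $Z_{m+1}$. If $1<\ba\leq3/2$, then $\ba$ lies between the first coordinates of $Z_{m+1}$ and $Z_m$ for some $m$, and the pair lies on or above the segment joining them. If $\ba\geq3/2$, the case $m=0$ shows that the pair is coordinatewise at least $Z_1$. If $\ba=1$, letting $m\to\infty$ gives $\bb\geq1$. In each case the pair is in $\cR_{lin}$, by Lemma \ref{lem:code} and space-sharing, or by retrieving everything. Since $\cR_{lin}\subseteq\cR_{ls}$, the three sets coincide. The boundary slopes $-m/(m+2)$ are distinct, so the extreme points are as stated.
\end{proof}

\begin{remark}
The outer bound is not special to $\mathbb{F}_2$. Let the messages be uniform on finite abelian groups of order $2^L$, with $L$ real, and let $\phi_n$ be a homomorphism into a group of order $2^{\alpha_n}$. In Sections \ref{sec:forms} and \ref{sec:outer}, replace linear forms by homomorphisms into $\mathbb{R}/\mathbb{Z}$, subspaces by subgroups, and dimension by the logarithm of the order. The proofs use only the dimension formulas for sums and kernels, and the fact that the value of a subgroup has entropy equal to its dimension. These remain true, so (\ref{eqn:main}) holds for storage that is linear over any finite field or any ring $\mathbb{Z}/r\mathbb{Z}$. By contrast, the variables compressed at the two databases in the minimum-retrieval code of \cite{TSC} are equivalent to the sum and the difference of two message bits \emph{over the integers}.
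\end{remark}

\subsection{Specialization to a Bounded Number of Queries}

The cycle codes use more queries as the storage rate decreases. For linear codes this is unavoidable.

\begin{thm}
\label{thm:queries}
Let $M\geq2$. If $(\ba,\bb)$ is achievable by linear codes in which at least one database has at most $M$ possible queries, then
\begin{align}
(M-1)\ba+M\bb\geq2M-1.\label{eqn:queries}
\end{align}
For $1\leq\ba\leq1+\frac1{2M-2}$, equality is achievable by linear codes with at most $M$ queries per database.
\end{thm}

The point $Z_m$ satisfies (\ref{eqn:queries}) only if $M\geq m+1$, so the cycle codes have the fewest queries among linear codes with their rates. For $M=2$, the bound is the space-sharing line $\ba+2\bb\geq3$.

\begin{proof}
For achievability, space-share between $Z_{M-1}$ and retrieving everything. The latter needs no additional queries.

For the bound, form a directed bipartite graph on the queries of the two databases. Give the arc $q_1\to q_2$ the probability of the query pair $(q_1,q_2)$ when $k=1$, and give the arc $q_2\to q_1$ its probability when $k=2$. By privacy, the weights entering and leaving each vertex are equal. The weights are therefore a positive combination of simple directed cycles, and $\beta_1+\beta_2$ is a convex combination of the average downloads along these cycles.

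Fix one such cycle. It has $\ell\leq M$ vertices on each side. Let $\cX_t\subseteq\cS_1$ and $\cY_t\subseteq\cS_2$, with $t$ taken modulo $\ell$, be the spans of the answers along it. Since decoding is error-free,
\[
\cW_1\subseteq\cX_t+\cY_t,\qquad\cW_2\subseteq\cX_{t+1}+\cY_t.
\]
Lemma \ref{lem:recover} with $\delta=0$ gives $\cX_t+\cC=\cS_1$ and $\cY_t+\cC=\cS_2$. Hence
\begin{align}
\dim\cX_t+\dim\cY_t=2L-c+\dim(\cX_t\cap\cC)+\dim(\cY_t\cap\cC).\label{eqn:dims}
\end{align}

We claim that the $2\ell$ intersections in (\ref{eqn:dims}) together span $\cC$. Let $\lambda$ be a linear functional on $\cC$ that vanishes on all of them. Extend $\lambda$ to a functional $\xi_t$ on $\cS_1$ that vanishes on $\cX_t$, and to a functional $\eta_t$ on $\cS_2$ that vanishes on $\cY_t$. Any $\xi_s$ and $\eta_t$ agree on $\cC$, so they have a common extension to $\cW$, and it vanishes on $\cX_s+\cY_t$. For $u\in\cS_1$ and $v\in\cS_2$, it follows that
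\[
u+v\in\cW_1\ \Rightarrow\ \xi_t(u)=-\eta_t(v),\qquad\quad u+v\in\cW_2\ \Rightarrow\ \xi_{t+1}(u)=-\eta_t(v).
\]
In a closed chain we have $u_0\in\cW_1$, so $\xi_t(u_0)=0$ for all $t$. Applying the two implications alternately along $u_0,v_0,u_1,v_1,\ldots$ gives $\xi_t(u_i)=0$ for all $t$ and $i$. Thus $\lambda$ vanishes on every checksum, and $\lambda=0$ by Lemma \ref{lem:count}. This proves the claim.

Averaging (\ref{eqn:dims}) over $t$ shows that the average download along the cycle is at least $2L-c+c/\ell$. Therefore $\beta_1+\beta_2\geq2L-(1-\frac1M)c$, and (\ref{eqn:queries}) follows from (\ref{eqn:c}).
\end{proof}

\subsection{Comparison with the Non-Linear Inner Bound}

At the minimum retrieval rate, the curve (\ref{eqn:curve}) is better than every code with linear storage. At low storage rates the order is reversed.

\begin{corollary}
\label{cor:compare}
For every $\ba\in(1,5/4]$, the least retrieval rate in $\cR_{lin}$ is strictly smaller than the least one obtained from (\ref{eqn:curve}) and space-sharing.
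\end{corollary}

\begin{proof}
Let $\Phi(p)=2\ba(p)+3\bb(p)$, so that $\Phi(1)=5$. For $0<p<1$, differentiation gives
\[
\Phi'(p)=\frac12+\log\frac{(1-p)^{1/8}(2-p)^{7/8}}{3-2p}.
\]
The weighted arithmetic-geometric mean inequality gives $\big(8(1-p)\big)^{1/8}\big(\tfrac87(2-p)\big)^{7/8}\leq3-2p$. Hence $\Phi'(p)\leq\frac78\log7-\frac52$, which is negative because $7^7<2^{20}$. The convex hull of the curve thus satisfies $2\ba+3\bb\geq5$, with equality only at $(1,1)$.

On the other hand, $2\ba+3\bb=5$ at both $Z_\infty$ and $Z_2=(5/4,5/6)$, and the segment between them lies in $\cR_{lin}$. The corollary follows.
\end{proof}

This comparison concerns the explicit curve (\ref{eqn:curve}). It makes no claim about other choices of auxiliary random variables in the general inner bound of \cite{TSC}.

\section{Conclusion}

We determined the storage-retrieval tradeoff of the $(2,2)$ PIR system under linear storage. Cycle codes and space-sharing are optimal, the region has infinitely many corner points, and it is not enlarged by non-linear answers, interaction, or a vanishing error probability. Any $(2,2)$ code that does better must be non-linear in what it stores. The tradeoff with unrestricted storage remains open. It would also be interesting to know what replaces closed chains when there are more messages or databases, where the storage is no longer described by four subspaces.

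\end{document}
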